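# Elasticity Matters: The Limits of Nested Optimization for Influence Maximization with Limited Access

Claude

*Autonomous unpublished manuscript*

## Abstract

In influence maximization with limited access, discounts are first offered to $n$ accessible users and then to the neighbors of those who accept. Feng et al. treat the non-adaptive case by nested optimization: an outer procedure chooses the first discounts and consults a solver for the second stage. They prove no approximation ratio for this method and ask how it can be improved.

We determine how far it can go when the solver is exact, is always called with the full second-stage budget, and is the only source of information about joint influence. Both budgets are assumed to cover one full discount. With polynomially many calls, the best possible ratio lies between $\Omega(n^{-1/3})$ and $O((\log n/n)^{1/3})$, and a constant ratio needs $2^{\Omega(n)}$ calls. These bounds are unconditional. If the second-stage acceptance curves have elasticity at most a fixed $\kappa\ge 1$, polynomially many calls cannot beat $1/(\kappa+1)+o(1)$. If the first-stage curves are also concave, the worst stable point of pairwise coordinate descent has ratio exactly $1/(\kappa+2)$. Finally, allowing calls with smaller budgets restores a constant ratio for all curves.

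## 1 Introduction

A company that promotes a product by word of mouth can usually contact only a few users directly. Their friends tend to be better connected, so it pays to recruit accessible users as agents and then seed the agents' neighbors. Feng et al. [1] model this with fractional discounts, which users accept with probabilities given by individual curves.

Their non-adaptive problem, NIM, has one optimization inside another. The value $g(S)$ of a set of agents is the optimum of a second-stage allocation problem, and the first stage maximizes the expectation of $g$. They prove monotonicity and NP-hardness, and they run coordinate descent on the first stage with a heuristic proxy for $g$. Their conclusion asks for allocations better than the one to which this procedure converges.

Two improvements suggest themselves: a better inner solver and a better outer search. We grant both. The solver is exact, and the outer search is any randomized algorithm with unlimited computing time. Finding the ratio of the best such *nested algorithm* raises two difficulties.

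**Hiding from an exact solver.** A lower bound must conceal valuable agents in every call, including calls on very large sets that contain many of them. It must do so with an actual cascade network and smooth acceptance curves.

**Recovering hidden gains.** A neighbor who responds only to a large discount can absorb the whole second-stage budget. A valuable agent then has marginal value zero, and an algorithm must find it anyway.

The contributions are as follows, for budgets of at least one full discount.

- We construct networks on which a nested algorithm with $q\ge1$ calls has ratio $O((\log(nq)/n)^{1/3})$. For second-stage elasticity at most a fixed $\kappa$ and polynomial $q$, the bound is $1/(\kappa+1)+o(1)$ (Theorem 1).
- We give a nested algorithm with ratio $\Omega(n^{-1/3}+1/\kappa)$ for all curves admitted in [1]. It evaluates each offer in the presence of random *phantom agents*, who are never paid. Hence the exponent $1/3$ is tight (Theorem 2).
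- For concave first-stage curves and an exact solver, we show that the worst stable point of coordinate descent has ratio $1/(\kappa+2)$. This is $1/4$ when the second stage uses the three curves from the experiments of [1] (Theorem 3).
- We show that calling the solver with a random smaller budget gives a constant ratio (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Section 5 presents the lower bound, Section 6 the matching algorithm, and Section 7 the two routes to a constant ratio. Section 8 concludes. All proofs are in the supplementary material.

## 2 Related Work

Kempe et al. [2] showed that influence is submodular under the independent cascade model. Yang et al. [3] introduced fractional discounts and optimized them by coordinate descent.

Seeman and Singer [4] introduced two-stage seeding. Badanidiyuru et al. [5] obtained the ratio $(1-1/e)^2$ for unit costs. Rubinstein et al. [6] and Cellinese et al. [7] obtained constant ratios with general costs, and [6] also proves NP-hardness beyond $1-e^{-(1-1/e)}$. These algorithms evaluate the influence function directly.

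Two-stage submodular maximization [8], [9], [10] studies a similar objective with a cardinality constraint inside. That objective is fractionally subadditive but not submodular. Our Lemma 4 adapts the replacement argument of Stan et al. [9] to fractional discounts.

For general fractionally subadditive functions under a cardinality constraint, polynomially many value queries give a ratio of about $n^{-1/2}$ and no better [11], [12]. We borrow the method of planting a random set from those lower bounds. Horel and Singer [13] use it for submodular functions with adversarial multiplicative noise. The exponent $1/3$ in their coverage result describes the noise level. Our oracle has no noise.

Smoothing by averaging over nearby sets was used against random noise by Hassidim and Singer [14]. We also use pipage rounding [15] and the stationary-point argument that gives the ratio $1/2$ for monotone continuous objectives with diminishing returns [16].

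Our work differs from these in two respects. First, the polynomial lower bound holds inside the model of [1], where only constant-factor hardness was known to us. Second, the algorithm shows that this model is strictly easier than general fractionally subadditive maximization.

## 3 Model

We use the model of [1]. The network is a directed graph with a propagation probability on each edge. The expected number of users reached from a seed set $T$ under the independent cascade model, seeds included, is $I(T)$. The function $I$ is monotone and submodular, and $I(\emptyset)=0$ [2].

The accessible users form a set $X$ of size $n$. The neighbors of $S\subseteq X$ are $N(S)$, and we take $N(X)$ to be disjoint from $X$. A user $v$ who is offered a discount $c\in[0,1]$ accepts independently with probability $p_v(c)$. Each *curve* $p_v$ is nondecreasing and continuously differentiable, with $p_v(0)=0$ and $p_v(1)=1$.

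- **Stage 1.** Discounts totaling at most $B_1$ are offered in $X$. Those who accept form the set $S$ of agents.
- **Stage 2.** Discounts totaling at most $B_2$ are offered in $N(S)$. The cascade starts from those who accept.

Throughout, $1\le B_1\le n$ and $B_2\ge1$.

**Definition 1 (Elasticity).** Let $\kappa\ge1$. A curve has elasticity at most $\kappa$ if $p(sc)\ge s^\kappa p(c)$ for all $s,c\in[0,1]$.

Concave curves have elasticity at most 1, and $c^\kappa$ has elasticity $\kappa$. The curves $c^2$, $c$ and $2c-c^2$ used in [1] have elasticity at most 2. The model itself imposes no bound.

## 4 Problem Formulation

### 4.1 The Non-adaptive Problem

Let $Q(A)$ be the expected influence of a stage-2 allocation $A$, and let $|A|$ be its total discount. Let $S_C$ be the random set of agents under a stage-1 allocation $C$. Define

$$g(S)=\max\{Q(A): A\in[0,1]^{N(S)},\ |A|\le B_2\},\qquad f(C)=\mathbb E\,g(S_C).$$

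NIM asks to maximize $f(C)$ subject to $|C|\le B_1$. We write $\mathrm{OPT}$ for the maximum and $t=\max_u g(\{u\})$ for the value of the best single agent.

### 4.2 Nested Algorithms

**Definition 2 (Nested Algorithm).** A nested algorithm is given $X$, the sets $N(u)$, all curves, both budgets, and the individual influence $I(\{v\})$ of each $v\in N(X)$. It obtains all other information through *calls*. A call names any $S\subseteq X$ and returns $g(S)$ together with the lexicographically first optimal allocation. The algorithm may be randomized, may choose its calls adaptively, and outputs a feasible $C$. It has ratio $\rho$ if $\mathbb E f(C)\ge\rho\cdot\mathrm{OPT}$ on every instance.

This covers coordinate descent, greedy selection and local search whenever they estimate $f$ by sampling agent sets and solving stage 2 exactly. It does not cover algorithms that inspect the graph, change the solver's budget, or use an inexact solver.

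## 5 A Lower Bound for Nested Algorithms

**Theorem 1.** Let $\kappa\ge1$ and $0<\varepsilon\le1/4$. Consider a nested algorithm that makes at most $q$ calls, and put $\ell=\lceil\log_2(n(q+1))\rceil$. There is an instance on which

$$\frac{\mathbb E f(C)}{\mathrm{OPT}}\le\frac{1+4\varepsilon}{\kappa+1}+\frac{18}{\varepsilon}\Big(\frac{\ell}{n}\Big)^{1/3}.$$

The instance has $O(n^2)$ users, disjoint neighborhoods $N(u)$, and $B_1=B_2=1$. All its curves are concave, except for stage-2 curves equal to $c^\kappa$.

Taking $\kappa=n$ gives the bound $O((\ell/n)^{1/3})$, so a constant ratio needs $2^{\Omega(n)}$ calls. Taking $\kappa=2$ and letting $\varepsilon\to0$ slowly shows that adding the curve $c^2$ to the concave curves already limits polynomially many calls to $1/3+o(1)$.

### 5.1 The Network

We may assume $\ell\le n/8$, since otherwise the bound exceeds 1. Put

$$b=\lceil(n\ell^2)^{1/3}\rceil,\quad \theta=\frac{2b}{n\ell},\quad \alpha=\frac{1+4\varepsilon}{\kappa+1},\quad \sigma=\frac{\varepsilon}{4\kappa},\quad M=\Big\lceil\frac{4(\ell+2)}{\varepsilon}\Big\rceil .$$

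Then $b\le n/2$ and $\theta,\alpha\le1$. For $0<\delta\le1$ define the concave curve

$$r_\delta(c)=1-\big(1-\min\{1,c/\delta\}\big)^{1+\varepsilon}.$$

It satisfies $r_\delta(\delta)=1$ and $r_\delta(c)\le(1+\varepsilon)c/\delta$.

The network contains $Mn$ *fans* and $b+1$ *blocks* $W_0,\dots,W_b$ of $n$ users each. None of these users has an outgoing edge. Every user in $X$ has curve $r_{1/b}$ and three private neighbors:

| Neighbor | Curve | Outgoing edges |
|---|---|---|
| star | $c^\kappa$ | to every fan with probability 1, and to every block user with probability $\alpha$ |
| specialist | $r_{1/b}$ | to every user of one block, with probability 1 |
| broadcaster | $r_{\sigma/n}$ | to every block user with probability $\theta$ |

Let $H\subseteq X$ have size $b$. In the network $G_H$, the specialist of the $i$-th member of $H$ points to $W_i$, and every other specialist points to $W_0$. In the reference network $G_\emptyset$, all specialists point to $W_0$. The input in Definition 2 is the same for all these networks.

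### 5.2 Why the Planted Set Stays Hidden

Offering $1/b$ to each member of $H$, and then to each of their specialists, reaches at least $bn$ users. Funding specialists, however, takes budget from a star. The solver does this only when many useful specialists are available together. Small sets rarely contain that many, and in large sets the broadcasters have already covered the blocks.

Call $S$ *quiet* if $|S\cap H|\,e^{-\theta|S|}\le\ell$.

**Lemma 1.** A call on a quiet set returns the same answer in $G_H$ and in $G_\emptyset$. The optimal allocation gives nothing to specialists.

**Lemma 2.** For fixed $S$ and uniformly random $H$, the set $S$ is quiet with probability at least $1-2^{-\ell}$.

For large $\kappa$, an algorithm that misses $H$ collects about an $\ell/b$ fraction of $bn$ from a star and a $b^2/(n\ell)$ fraction from broadcasters. Our choice of $b$ balances these two terms.

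## 6 A Matching Algorithm

### 6.1 Properties of the Agent Value

**Lemma 3.** For any stage-2 budget, $g$ is monotone and subadditive. Moreover:

1. $\sum_{u\in S}[g(S)-g(S-u)]\le g(S)$.
2. If a random $R\subseteq S$ contains each $u\in S$ with probability at least $s$, then $\mathbb E g(R)\ge s\,g(S)$.

In particular, every marginal value lies in $[0,t]$, and $\mathrm{OPT}\le nt$. Bounded elasticity keeps marginal values from vanishing.

**Lemma 4.** If all stage-2 curves have elasticity at most $\kappa$, then for all $S,O\subseteq X$,

$$\sum_{u\in O}[g(S+u)-g(S)]\ge g(O)-(\kappa+1)g(S).$$

For arbitrary curves, let $\tilde g$ be the agent value obtained by replacing each stage-2 curve with its least concave majorant. Lemma 4 applies to $\tilde g$ with $\kappa=1$. A nested algorithm cannot evaluate $\tilde g$, but the two functions are close.

**Lemma 5.** For all $S$, we have $g(S)\le\tilde g(S)\le g(S)+t$.

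An error of size $t$ can erase every marginal value at one set. Its average effect under a product distribution is much smaller. For a random set $R$ and a set function $h$, write $\Delta_uh=\mathbb E[h(R+u)-h(R)]$.

**Lemma 6.** Let $R$ contain each $u$ independently with probability $z_u$. If $\eta:2^X\to[0,t]$, then $\sum_u z_u(\Delta_u\eta)^2\le t^2/4$.

This bound is useful only when the $z_u$ are not too small. We therefore raise them by adding phantom agents.

### 6.2 Greedy Selection with Phantom Agents

Let $D=\{\min(1,jB_1/n):1\le j\le n\}$. An *action* $(u,d)\in X\times D$ replaces the discount $c_u$ by $\max(c_u,d)$. As in [1], we rank actions by their benefit-to-discount ratio.

**Algorithm 1: Greedy$(h,y)$**

1. Let the phantom set $Y$ contain each $u$ independently with probability $y_u$. Define $\Phi(C)=\mathbb E\,h(Y\cup S_C)$, and start from $C=0$.
2. Estimate each action's increase of $\Phi$ to within $t/n$ by sampling.
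3. Select the action $(u,d)$ with the largest estimated increase divided by $d$, and charge $d$ for it.
4. If the total charge exceeds $B_1$, return $C$. Otherwise apply the action and go to step 2.

For the analysis, round each discount of an optimal stage-1 allocation up to an element $c_u^*$ of $D$, and put $x_u^*=p_u(c_u^*)$. Then $\sum_uc_u^*\le2B_1$. The resulting random agent set $O$ satisfies $\mathbb Eg(O)\ge\mathrm{OPT}$.

**Lemma 7.** Let $h$ be $g$, or an average of the agent values for budgets at most $B_2$. Let $L\le\mathrm{OPT}$ and $\lambda\ge0$. Suppose that

$$\sum_ux_u^*\Delta_uh\ge L-\lambda\,\mathbb Eh(R)$$

for every product distribution with $z\ge y$. Then Greedy$(h,y)$ uses $O(n^4\log n)$ solver calls, and its output $C$ satisfies

$$L\le(\lambda+3)\big(\mathbb Ef(C)+\mathbb Eg(Y)\big)+(\lambda+8)t.$$

Phantoms may take most of the value for themselves. In that case a thinned copy of them is already a good solution, so we include it as a candidate. Let $d_u\in D$ maximize $p_u(d)/d$, and put

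$$K=n^{1/3},\qquad y_u^0=\frac{B_1}{2n}\cdot\frac{p_u(d_u)}{d_u},\qquad y_u=\min(1,Ky_u^0).$$

**Algorithm 2.** Return one of the following four candidates, chosen uniformly at random.

1. Discount 1 for the best single agent.
2. Discount $d_u$ for each $u$ independently with probability $B_1/(2nd_u)$. If the total exceeds $B_1$, offer nothing.
3. Greedy$(g,y)$.
4. Greedy$(g,0)$.

**Theorem 2.** Algorithm 2 is nested and makes $O(n^4\log n)$ calls. For arbitrary curves in both stages, its ratio is at least $1/(80n^{1/3})$. If the stage-2 curves have elasticity at most $\kappa$, its ratio is also at least $1/(4\kappa+36)$.

By Theorems 1 and 2, the best ratio with polynomially many calls has order $1/\kappa+n^{-1/3}$, up to a factor $O(\log^{1/3}n)$ in the second term.

## 7 Two Routes to a Constant Ratio

### 7.1 Coordinate Descent under Bounded Elasticity

The coordinate descent of [1] repeatedly redistributes the combined discount of two users. Call an allocation with $|C|=B_1$ *stable* if no such redistribution increases $f$.

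**Theorem 3.** Suppose that the stage-1 curves are concave and the stage-2 curves have elasticity at most $\kappa$. Then every stable allocation satisfies $f(C)\ge\mathrm{OPT}/(\kappa+2)$. For every $\kappa\ge1$ this constant is best possible, even if stage 2 uses only the curves $c^\kappa$, $c$ and $1-(1-c)^\kappa$.

The instances of Theorem 1 belong to this class. So for fixed $\kappa$, replacing coordinate descent by any outer search with polynomially many calls can raise the guarantee from $1/(\kappa+2)$ to at most $1/(\kappa+1)+o(1)$.

### 7.2 Randomizing the Solver's Budget

Let $g(S,\beta)$ be the agent value under stage-2 budget $\beta$. Let $\bar g(S)$ be its average over $\beta$ uniform in $[0,B_2]$.

**Theorem 4.** Suppose that calls may name any budget $\beta\le B_2$. Return Greedy$(\bar g,0)$ with probability $24/61$, and otherwise give discount 1 to the best single agent. For arbitrary curves, this algorithm makes $O(n^4\log n)$ calls and has ratio at least $1/61$.

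We have not optimized the constant. The theorem shows that the polynomial loss comes from always solving stage 2 exactly at the full budget, and that NIM itself admits a constant ratio.

## 8 Conclusion and Future Work

With an exact solver at a fixed budget and polynomially many calls, nested optimization for NIM has worst-case ratio $n^{-1/3}$, up to a factor $O(\log^{1/3}n)$. Under bounded elasticity and concave first-stage curves, the stable points of coordinate descent are already close to the best that a nested method can guarantee.

Two gaps remain. One is the factor $\log^{1/3}n$. The other is the exact constant for fixed $\kappa$: we do not know whether polynomially many calls can attain $1/(\kappa+1)$.

## References

[1] C. Feng, L. Fu, B. Jiang, H. Zhang, X. Wang, F. Tang, G. Chen. Neighborhood matters: Influence maximization in social networks with limited access. arXiv:2010.01331, 2020.

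[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[3] Y. Yang, X. Mao, J. Pei, X. He. Continuous influence maximization: What discounts should we offer to social network users? SIGMOD, 2016.

[4] L. Seeman, Y. Singer. Adaptive seeding in social networks. FOCS, 2013.

[5] A. Badanidiyuru, C. Papadimitriou, A. Rubinstein, L. Seeman, Y. Singer. Locally adaptive optimization: Adaptive seeding for monotone submodular functions. SODA, 2016.

[6] A. Rubinstein, L. Seeman, Y. Singer. Approximability of adaptive seeding under knapsack constraints. EC, 2015.

[7] F. Cellinese, G. D'Angelo, G. Monaco, Y. Velaj. Generalized budgeted submodular set function maximization. MFCS, 2018.

[8] E. Balkanski, A. Krause, B. Mirzasoleiman, Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. ICML, 2016.

[9] S. Stan, M. Zadimoghaddam, A. Krause, A. Karbasi. Probabilistic submodular maximization in sub-linear time. ICML, 2017.

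[10] M. Mitrovic, E. Kazemi, M. Zadimoghaddam, A. Karbasi. Data summarization at scale: A two-stage submodular approach. ICML, 2018.

[11] V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC, 2008.

[12] Y. Singer. Budget feasible mechanisms. FOCS, 2010.

[13] T. Horel, Y. Singer. Maximization of approximately submodular functions. NIPS, 2016.

[14] A. Hassidim, Y. Singer. Submodular optimization under noise. COLT, 2017.

[15] A. Ageev, M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. J. Comb. Optim., 2004.

[16] H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. NIPS, 2017.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Supplementary Material: Missing Proofs

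### S.1 Proof of Lemma 1

The empty set is trivial, so let $S$ be nonempty and quiet. Allocations that give nothing to specialists have the same value in both networks. It therefore suffices to show that an allocation giving specialists a total $\beta>0$ is not optimal. The argument also covers $G_\emptyset$, with $H=\emptyset$.

First normalize the allocation. Cap each broadcaster's discount at $\sigma/n$, which does not change its acceptance probability. Then give one star all the budget not held by specialists and broadcasters. This does not lower $Q$, because

$$\sum_ic_i^\kappa\le\Big(\sum_ic_i\Big)^\kappa\quad\text{and}\quad\prod_i(1-\alpha c_i^\kappa)\ge1-\alpha\sum_ic_i^\kappa .$$

For the normalized allocation, define:

- $\pi$, the star's acceptance probability;
- $n_s$ and $n_r$, the expected numbers of accepting specialists and broadcasters;
- $k$, the expected number of blocks reached by specialists;
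- $U$, the probability that the broadcasters miss a given block user.

By independence,

$$Q=(Mn+1)\pi+n_s+n_r+n\big[b+1-U(1-\alpha\pi)(b+1-k)\big].\tag{1}$$

Also $k\le n_s\le(1+\varepsilon)b\beta$.

*Case 1: $\beta\le\varepsilon/\kappa$.* The star's discount $c$ is at least $1-\sigma-\beta$, so $\pi=c^\kappa\ge\xi:=1-5\varepsilon/4$. Move the specialists' discounts to the star. By convexity its acceptance probability rises by at least $\kappa c^{\kappa-1}\beta\ge\kappa\xi\beta$. By (1), $Q$ rises by at least

$$\beta\big[Mn\kappa\xi-(1+\varepsilon)b\big]+nUb\beta\big[\alpha\kappa\xi-(1+\varepsilon)(1-\alpha\xi)\big].$$

The first bracket is positive. The second is at least

$$\alpha(\kappa+1)\xi-(1+\varepsilon)=\tfrac74\varepsilon-5\varepsilon^2>0 .$$

*Case 2: $\beta>\varepsilon/\kappa$.* Now $\pi\le e^{-\varepsilon}\le1-\varepsilon/2$. Compare with the allocation that gives $1-\sigma$ to one star and $\sigma/n$ to every broadcaster of $S$. Let $Q'$ be its value. Its parameters satisfy

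$$\pi'\ge1-\varepsilon/4,\qquad U'=(1-\theta)^{|S|}\le U,\qquad n_r'\ge n_r .$$

The square bracket in (1) can only grow when $\pi,U$ are replaced by $\pi',U'$. Since $k\le|S\cap H|+1$ and $S$ is quiet, $U'k\le\ell+1$. Using $n_s\le n$, we get

$$Q-Q'\le-(Mn+1)\varepsilon/4+n+n(\ell+1)<0.\qquad\blacksquare$$

### S.2 Proof of Lemma 2

Let $s=|S|$, and let $j$ be the least integer greater than $\ell e^{\theta s}$. Then $j>\ell$. Since $e^x\ge ex$, we also have $j\ge\ell e\theta s=2esb/n$. A union bound over the $j$-subsets of $S$ gives

$$\Pr[\,|S\cap H|\ge j\,]\le\binom sj\Big(\frac bn\Big)^j\le\Big(\frac{esb}{nj}\Big)^j\le2^{-\ell}.\qquad\blacksquare$$

### S.3 Proof of Theorem 1

Subscripts indicate the network. By symmetry, all the $G_H$ have the same optimum, and $\mathrm{OPT}\ge bn$.

Fix the algorithm's random bits and run it on $G_\emptyset$. Its calls and its output $C^0$ do not depend on $H$. Choose $H$ uniformly at random. By Lemmas 1 and 2, the run on $G_H$ is identical except with probability $q2^{-\ell}$.

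For every $S$ we have $g_H(S)\le g_\emptyset(S)+bn$, because only users of $W_1,\dots,W_b$ are easier to reach in $G_H$. The two lemmas therefore give $\mathbb E_H\,g_H(S)\le g_\emptyset(S)+2^{-\ell}bn$. Hence the expected value of the output on $G_H$ is at most

$$f_\emptyset(C^0)+(q+1)2^{-\ell}\,\mathrm{OPT}\le f_\emptyset(C^0)+\mathrm{OPT}/n .$$

In $G_\emptyset$ the solver funds no specialist, so (1) gives

$$g_\emptyset(S)\le Mn+1+n+n(b+1)(\alpha+\theta|S|).$$

Every feasible $C$ has $\mathbb E|S_C|\le(1+\varepsilon)b\le2b$. Thus

$$\frac{f_\emptyset(C^0)}{bn}\le\alpha+\frac{M+3}{b}+4\theta b .$$

Put $\gamma=(\ell/n)^{1/3}$. We have $M+3\le13\ell/\varepsilon$ and $\ell/b\le\gamma$. Since $n\ge8$, we have $b\le\frac32(n\ell^2)^{1/3}$, so $4\theta b\le18\gamma$. Finally, $1/n\le\gamma$. The ratio is therefore at most

$$\alpha+(13/\varepsilon+19)\gamma\le\alpha+18\gamma/\varepsilon .$$

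Averaging over the random bits shows that some fixed $H$ satisfies this bound. The network has $4n+(M+b+1)n$ users. If the bound is below 1, then $M\le13b\gamma/\varepsilon\le b$, so this number is $O(n^2)$. Otherwise the theorem is trivial. $\blacksquare$

### S.4 Proof of Lemma 3

We use a standard fact. Let $\phi$ be monotone and submodular on the subsets of $S$, with $\phi(\emptyset)=0$. Its marginal values along a fixed order of $S$ give weights $w_u\ge0$ such that

$$w(S)=\phi(S),\qquad w(R)\le\phi(R)\ \text{ for all }R\subseteq S.\tag{2}$$

Couple all stage-2 allocations as follows. Draw independent thresholds $\tau_v$ uniformly from $(0,1]$, and put $T(A)=\{v:\tau_v\le p_v(A(v))\}$. Then $Q(A)=\mathbb E\,I(T(A))$. With $\vee$ denoting the coordinatewise maximum, $T(A\vee A')=T(A)\cup T(A')$.

Let $A$ be optimal for $S$. Assign each user of $N(S)$ to one adjacent agent, which splits $A$ into pieces $A_u$ with disjoint supports. By the coupling, $\phi(R)=Q(\bigvee_{u\in R}A_u)$ is monotone and submodular. Also $\phi(R)\le g(R)$, with equality at $S$. Hence (2) holds with $g$ in place of $\phi$.

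Subadditivity follows by splitting $w(S)$ between two sets whose union is $S$. Part 1 follows from $g(S)-g(S-u)\le w_u$, and part 2 from $\mathbb Ew(R)\ge s\,w(S)$. Monotonicity is immediate from the definition of $g$. $\blacksquare$

### S.5 Proof of Lemma 4

Let $A$ be optimal for $S$. Split an optimal allocation for $O$ into pieces $A_u^*$ as in S.4. Put $\beta_u=|A_u^*|/B_2$, so that $\sum_u\beta_u\le1$.

The allocation $((1-\beta_u)A)\vee A_u^*$ is feasible for $S+u$. By the coupling and the submodularity of $I$,

$$g(S+u)\ge Q((1-\beta_u)A)+Q(A\vee A_u^*)-Q(A).$$

Conditional on $T(A)$, each of its members lies in $T((1-\beta_u)A)$ with probability at least $(1-\beta_u)^\kappa\ge1-\kappa\beta_u$. Applying (2) to $I$ gives $Q((1-\beta_u)A)\ge(1-\kappa\beta_u)g(S)$.

Submodularity and monotonicity also give

$$\sum_{u}\big[Q(A\vee A_u^*)-Q(A)\big]\ge Q\Big(\bigvee_uA_u^*\Big)-Q(A).\tag{3}$$

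The right side equals $g(O)-g(S)$. Summing the bound on $g(S+u)$ over $u\in O$ proves the lemma. Differentiability was not used, so the proof also applies to concave majorants. $\blacksquare$

### S.6 Proof of Lemma 5

The first inequality is clear. For the second, let $\tilde p_v$ be the concave majorant of $p_v$. It is nondecreasing and agrees with $p_v$ at 0 and 1. The set where $\tilde p_v>p_v$ is a disjoint union of open intervals, which we call *gaps*. On each gap $\tilde p_v$ is affine.

Take an allocation attaining $\tilde g(S)$, and suppose that two of its discounts lie in gaps. Add $s$ to one and subtract $s$ from the other, staying within the closures of their gaps. The expected influence is multilinear in the acceptance probabilities, and its mixed second derivatives are nonpositive by submodularity. It is therefore convex in $s$. So we can move one discount to an endpoint of its gap without loss.

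Repeat until at most one discount lies in a gap, say that of $v$, and set it to zero. This loses at most $I(\{v\})$, which is at most $t$ because $B_2\ge1$ and $p_v(1)=1$. The remaining allocation has the same value under the original curves. $\blacksquare$

### S.7 Proof of Lemma 6

Terms with $z_u\in\{0,1\}$ vanish. For the other $u$, the variables

$$\chi_u=\frac{\mathbf 1_{u\in R}-z_u}{\sqrt{z_u(1-z_u)}}$$

are centered and orthonormal. Conditioning on whether $u\in R$ gives $\mathbb E[\eta(R)\chi_u]=\sqrt{z_u/(1-z_u)}\,\Delta_u\eta$. By Bessel's inequality, the squares of these numbers sum to at most $\operatorname{Var}\eta(R)\le t^2/4$. $\blacksquare$

### S.8 Proof of Lemma 7

The function $h$ satisfies Lemma 3, and $h\le g$. In a given round, put

$$x_u=p_u(c_u),\qquad R=Y\cup S_C,\qquad z_u=y_u+(1-y_u)x_u,\qquad \partial_u=\mathbb E[h(R+u)-h(R-u)].$$

The action $(u,d)$ increases $\Phi$ by $(p_u(d)-x_u)^+(1-y_u)\partial_u$.

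Each action is charged at least $B_1/n$, so there are at most $n+1$ rounds. Each $\partial_u$ is the mean of a variable in $[0,t]$ that can be sampled with two calls. By Hoeffding's inequality, $O(n^2\log n)$ samples per estimate make all estimates accurate with probability at least $1-1/n$. This gives the number of calls. Assume for now that all estimates are accurate.

We have $\Delta_uh=(1-z_u)\partial_u\le(1-y_u)\partial_u$ and $(1-y_u)x_u\le z_u$. Lemma 3(1) gives

$$\sum_uz_u\partial_u=\mathbb E\sum_{u\in R}[h(R)-h(R-u)]\le\Phi(C).\tag{4}$$

So the increases of the $n$ actions $(u,c_u^*)$ sum to at least $L-(\lambda+1)\Phi(C)$. Their discounts sum to at most $2B_1$.

Let $\Phi^+$ be the value that $\Phi$ would have if the last selected action were also applied. Then $\Phi(C)\le\Phi^+$ in every round. Each estimated ratio has error at most $t/B_1$. Hence every selected action has true ratio at least $\Gamma/B_1$, where

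$$\Gamma=\tfrac12\big(L-(\lambda+1)\Phi^+\big)-2t .$$

The total charge exceeds $B_1$, so $\Phi^+\ge\Gamma$. (Both statements are trivial if $\Gamma\le0$.) Thus $L\le(\lambda+3)\Phi^++4t$.

By subadditivity, the output $C$ satisfies $\Phi^+\le f(C)+\mathbb Eg(Y)+t$. The event that some estimate is inaccurate costs at most $\mathrm{OPT}/n\le t$ in expectation. Combining these bounds proves the lemma. $\blacksquare$

### S.9 Proof of Theorem 2

Let $V_1,\dots,V_4$ be the expected values of the four candidates. Then $V_1=t$.

*Candidate 4.* Averaging Lemma 4 over independent $O$ and $R$ gives the hypothesis of Lemma 7 with $L=\mathrm{OPT}$ and $\lambda=\kappa+1$. Hence

$$\mathrm{OPT}\le(\kappa+4)V_4+(\kappa+9)V_1,$$

which proves the bound $1/(4\kappa+36)$.

*Candidate 2.* Let $R^0$ be the set of users who would accept the sampled offers if the budget were ignored. It contains each $u$ independently with probability $y_u^0$. Put $\mu=\mathbb Eg(R^0)$.

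The Efron–Stein inequality [17] states that $\operatorname{Var}Z\le\sum_u\mathbb E(Z-Z_u)^2$ whenever $Z$ is a function of independent variables and $Z_u$ is a function of all but the $u$-th. With Lemma 3 it gives

$$\operatorname{Var}g(R^0)\le\mathbb E\sum_u\big[g(R^0)-g(R^0-u)\big]^2\le t\mu .$$

The offers have expected total $B_1/2$, so they are feasible with probability at least $1/2$. The indicator of feasibility has variance at most $1/4$. Bounding its covariance with $g(R^0)$ by Cauchy–Schwarz,

$$V_2\ge\frac\mu2-\frac{\sqrt{t\mu}}2\ge\frac{\mu-t}4 .$$

Keeping each $u\in Y$ independently with probability $y_u^0/y_u\ge1/K$ produces a copy of $R^0$. By Lemma 3(2),

$$\mathbb Eg(Y)\le K\mu\le K(4V_2+t).\tag{5}$$

*Candidate 3.* Let $R$ have a product distribution with $z\ge y$. Put $\eta=\tilde g-g$, which takes values in $[0,t]$ by Lemma 5. If $y_u=1$, then $\Delta_u\eta=0$. Otherwise the choice of $d_u$ gives

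$$\frac{(x_u^*)^2}{z_u}\le\frac{x_u^*}{Ky_u^0}\le\frac{2nc_u^*}{KB_1}.$$

These terms sum to at most $4n/K=4K^2$. Cauchy–Schwarz and Lemma 6 now give

$$\sum_ux_u^*\Delta_u\eta\le2K\cdot\frac t2=Kt .$$

Apply Lemma 4 to $\tilde g$ with $\kappa=1$, average over $O$ and $R$, and use Lemma 5. This yields

$$\sum_ux_u^*\Delta_ug\ge\mathrm{OPT}-2\big(\mathbb Eg(R)+t\big)-Kt .$$

So Lemma 7 applies with $L=\mathrm{OPT}-(K+2)t$ and $\lambda=2$. Together with (5),

$$\mathrm{OPT}\le5V_3+20KV_2+(6K+12)t\le20K(V_1+V_2+V_3).$$

The algorithm obtains $(V_1+\dots+V_4)/4\ge\mathrm{OPT}/(80K)$. $\blacksquare$

### S.10 Proof of Theorem 3

*The guarantee.* Let $C$ be stable, and let $C'$ be optimal with $|C'|=B_1$. Write $x_u=p_u(c_u)$ and $x_u'=p_u(c_u')$. Define $\partial_u$ as in S.8, with $h=g$ and $y=0$.

The vector $C'-C$ is a nonnegative combination of two-user transfers, each of which is a feasible direction at $C$. Stability therefore gives $\langle\nabla f(C),C'-C\rangle\le0$. Since the stage-1 curves are concave and $\partial_u\ge0$, it follows that $\sum_u(x_u'-x_u)\partial_u\le0$. By Lemma 4 and (4),

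$$\mathrm{OPT}-(\kappa+1)f(C)\le\sum_ux_u'\Delta_ug\le\sum_ux_u'\partial_u\le\sum_ux_u\partial_u\le f(C).$$

*Tightness.* Let $m\ge2$, $J\ge m^2$, $B_1=m$ and $B_2=m^2$. Take a table of users with $m^2$ rows and $m$ columns. All edges below have probability 1. The set $X$ has three kinds of users.

- The users $a_1,\dots,a_m$ have the linear curve. Each has $m$ private neighbors with curve $c^\kappa$. These $m^2$ neighbors point to distinct rows.
- The users $o_1,\dots,o_{m-1}$ have the linear curve. Each $o_j$ has one neighbor with the linear curve, who points to column $j$ and to $m^2-2$ private followers.
- The users $e_1,\dots,e_J$ have curve $r_{1/J}$, with $\varepsilon=1/4$. Each has one neighbor with curve $\psi(c)=1-(1-c)^\kappa$, who points to $m$ private followers.

Let $C$ give discount 1 to each member of $S_0=\{a_1,\dots,a_m\}$. Its value is $F=m^2(m+1)$. The only possible transfers go from some $a\in S_0$ to some $o_j$ or $e_j$.

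Counting the users reached gives

$$g(S_0-a)=F-m(m+1),\qquad g(S_0-a+o_j)=F-1,\qquad g(S_0+o_j)\le F+m^2-1 .$$

So transferring $s\in(0,1]$ from $a$ to $o_j$ yields

$$(1-s)^2F+s^2(F-1)+s(1-s)\big[g(S_0+o_j)+g(S_0-a)\big]<F .$$

Next, $g(S_0+e_j)=F$. Indeed, all neighbors of this set have influence $m+1$ and reach disjoint sets of users. If the neighbor of $e_j$ gets $\beta$, the other $m^2$ discounts fall short of 1 by amounts $\delta_i$ with $\sum_i\delta_i\ge\beta$. Their acceptance probabilities drop by $\sum_i\psi(\delta_i)$ in total. This is at least $\psi(\beta)$, since $\psi$ is increasing and concave with $\psi(0)=0$.

Also $g(S_0-a+e_j)\le F-(m-1)(m+1)<F$. So every transfer to $e_j$ lowers $f$, and $C$ is stable.

Now offer 1 to each $o_j$ and $1/J$ to each $e_j$. All of them accept. In stage 2, give 1 to the neighbor of each $o_j$, and divide the remaining $m^2-m+1$ equally among the neighbors of the $e_j$. As $J\to\infty$, the value tends to

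$$(m-1)(2m^2-1)+\kappa(m^3+1).$$

Dividing by $F$ and letting $m\to\infty$ gives $\kappa+2$. $\blacksquare$

### S.11 Proof of Theorem 4

An allocation of total at most $B_2$ has at most one discount above $B_2/2$, and dropping it loses at most $t$. Merge the other discounts into groups of total at most $B_2/2$ until no two groups can be merged. At most three groups remain. By subadditivity of $I$,

$$g(S)\le3g(S,B_2/2)+t\le6\bar g(S)+t .\tag{6}$$

Split an optimal allocation for a set $O$ into pieces $A_u^*$ as in S.4, with totals $b_u=|A_u^*|$. Let $O'$ consist of the $u\in O$ with $b_u\le B_2/2$. At most one piece is omitted, and its value is at most $t$. Applying (3) to an optimal allocation for $S$ at any budget $\beta\le B_2/2$ gives

$$\sum_{u\in O'}\big[g(S+u,\beta+b_u)-g(S,\beta)\big]\ge g(O)-t-g(S).$$

For $u\in O'$, monotonicity gives

$$B_2\,\bar g(S+u)\ge\int_0^{B_2-b_u}g(S+u,\beta+b_u)\,d\beta\ge B_2\,\bar g(S)-b_u\,g(S)+\int_0^{B_2/2}\big[g(S+u,\beta+b_u)-g(S,\beta)\big]d\beta .$$

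Sum over $O'$, and use $\sum_ub_u\le B_2$ and (6):

$$\sum_{u\in O}\big[\bar g(S+u)-\bar g(S)\big]\ge\tfrac12\big(g(O)-t-g(S)\big)-g(S)\ge\tfrac12g(O)-2t-9\bar g(S).$$

Averaging over $O$ and $S$ shows that Lemma 7 applies with $h=\bar g$, $y=0$, $L=\mathrm{OPT}/2-2t$ and $\lambda=9$. It gives $\mathrm{OPT}\le24\,\mathbb Ef(C)+38t$.

The lemma allows $t$ for inaccurate estimates. Here that loss is at most $t/2$, because $L\le\mathrm{OPT}/2\le nt/2$. Therefore $\mathrm{OPT}\le24\,\mathbb Ef(C)+37t$, and the stated mixture has value at least $\mathrm{OPT}/61$. $\blacksquare$
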